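\documentclass[11pt]{article}
\usepackage[paper=a4paper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Analysis of Prediction-Augmented\\ Weighted Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In weighted facility location, a planner places one facility in the Euclidean
plane to serve strategic agents of unequal importance. Shi and Xue bounded the
consistency and robustness of the coordinate median with prediction in this
setting. Their argument extends that of Agrawal et al.\ and deforms an arbitrary
instance, in many steps, into a worst-case one.

We give a short, self-contained proof of their theorem. One use of the
Cauchy--Schwarz inequality bounds the excess cost of an agent by two charges, one
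for each coordinate, and the median property shows that the charges have a
favorable sum. The same lemma yields both consistency and robustness. No instance
is deformed, and no calculus or property of the geometric median is needed. The
proof covers every number of agents and every confidence value $c\in[0,1)$.

\vspace{1em}
\noindent\textbf{Keywords:} Weighted Facility Location, Coordinate Median,
Predictions, Consistency, Robustness.
\end{abstract}

\section{Introduction}

The Facility Location Problem (FLP) asks for a point that is close, on average,
to the preferred locations of $n$ agents. When these locations are private, the
rule that picks the point should be \emph{strategyproof}, so that no agent gains
by lying \cite{PT}. In the weighted FLP, some agents count for more than others
in the social cost \cite{ZL}.

A prediction-augmented mechanism receives, besides the reports, a guess $\hat o$
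of the optimal location. It is \emph{$\alpha$-consistent} if its social cost is at
most $\alpha$ times the optimum whenever the guess is correct. It is
\emph{$\beta$-robust} if its social cost is at most $\beta$ times the optimum for
every guess. Agrawal et al.\ \cite{ABGOT} introduced the Coordinate Median with
Prediction (CMP) mechanism and determined both quantities for equal weights. Shi
and Xue \cite{SX} extended the bounds to arbitrary weights. The mechanism is very
simple, but both analyses are long.

\subsection{Our Contributions}

We give a new proof of the main theorem of \cite{SX}. Here $W_{\min}$ and
$W_{\max}$ are the smallest and the largest weight.

\begin{theorem}[{\cite[Theorem 1]{SX}}]\label{thm:main}
For every $c\in[0,1)$, the weighted FLP in the Euclidean plane admits a
deterministic strategyproof mechanism that is $\alpha$-consistent and
$\beta$-robust, where
\[
\alpha=\frac{\sqrt{(1+c)^2W_{\min}^2+(1-c)^2W_{\max}^2}}{(1+c)W_{\min}},
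\qquad
\beta=\frac{\sqrt{(1-c)^2W_{\min}^2+(1+c)^2W_{\max}^2}}{(1-c)W_{\min}}.
\]
\end{theorem}

As in \cite{SX}, the mechanism is CMP, and it never looks at the weights. Both
bounds have the form $\sqrt{1+k^2}$, and the proof explains why. Draw the
horizontal and the vertical line through the output. If, for each line, the side
containing the optimum has at most $k$ times the weight of the other side, then
the approximation ratio is at most $\sqrt{1+k^2}$ (Lemma~\ref{lem:key}). The two
values of $k$ come directly from the definition of a median.

If the mechanism does use the weights, which are public in this model, the same
proof gives bounds that do not depend on them.

\begin{theorem}\label{thm:free}
For every $c\in[0,1)$, the weighted FLP in the Euclidean plane with public weights
admits a deterministic strategyproof mechanism that is
$\frac{\sqrt{2+2c^2}}{1+c}$-consistent and $\frac{\sqrt{2+2c^2}}{1-c}$-robust.
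\end{theorem}

We record this only as a by-product. For rational weights and rational $c$ it
also follows from the result of \cite{ABGOT} by cloning agents. The separate
impossibility statement of \cite{SX} is not treated here.

\subsection{Related Work}

\subsubsection{Strategic Facility Location}

Medians with phantom points, and the argument for their strategyproofness, go
back to Moulin \cite{Moulin}. Zhang and Li \cite{ZL} studied weighted agents on a
line. In the plane, the ordinary coordinate median is a $\sqrt2$-approximation,
by comparison with the $\ell_1$ norm \cite{Meir}. This corresponds to $k=1$ in our
lemma.

The closest work in technique is that of Gravin and Jia \cite{GJ}. They place the
median at the origin and minimize, orthant by orthant, the contribution of a
single agent. Our function $g$ is theirs up to scaling. The five lower bounds on
$g$ in our table also appear in their Lemma~2 and its proof, where they are
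derived from first-order conditions. Gravin and Jia then merge the median
constraints into one. This gives bounds in every dimension, also for CMP, but
these are not tight in the plane.

For the ordinary median in the plane, Hastings \cite{Hastings} obtains tight
bounds for $p$-norm objectives by pairing agents in opposite quadrants. The
pairing relies on an exact balance that predictions and weights destroy. Song
\cite{Song}, also for the ordinary median, sums a pointwise inequality with one
correction for each coordinate half-plane. Our inequality \eqref{eq:charge} has
this form too. What we add is a one-line derivation of the quadrant bounds and a
choice of the two corrections that gives the tight ratio for every imbalance $k$.

\subsubsection{Prediction-Augmented Algorithms}

The notions of consistency and robustness are due to Lykouris and Vassilvitskii
\cite{LV}. To analyze CMP, Agrawal et al.\ \cite{ABGOT} move the agents until they
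form three clusters on the axes, in the spirit of Goel and Hann-Caruthers
\cite{GH}. Shi and Xue \cite{SX} take the same route with weights. Their proof
uses three families of instances and seven lemmas, imports further lemmas from
\cite{ABGOT,GH}, and optimizes over the last family by differentiation. We know
of no shorter earlier proof of these bounds, even for equal weights.
Lemma~\ref{lem:key} replaces all of these steps, and no result of the cited papers
is used in our proofs.

\section{Preliminaries}

\paragraph{Weighted FLP.}
Agent $i\in[n]$ has a location $p_i=(x_i,y_i)\in\mathbb R^2$ and a public weight
$w_i>0$. For the profile $P=(p_1,\dots,p_n)$, a facility at $f$ has utilitarian
cost
\[
C^u(f,P)=\frac1n\sum_{i=1}^n w_i\,\|p_i-f\|,
\]
where $\|\cdot\|$ is the Euclidean norm. We write $o$ for any minimizer of this
cost and put $\rho=W_{\max}/W_{\min}$.

\paragraph{Strategic FLP with predictions.}
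A mechanism maps the reported profile and a prediction $\hat o\in\mathbb R^2$ to a
location $f$. It is strategyproof if, for every prediction and all reports of the
others, agent $i$ minimizes her cost $w_i\|p_i-f\|$ by reporting $p_i$.

\paragraph{Sides of a point.}
The \emph{sides} of $f=(x_f,y_f)$ are the four open half-planes
\[
\{x>x_f\},\qquad \{x<x_f\},\qquad \{y>y_f\},\qquad \{y<y_f\}.
\]
For $H\subseteq\mathbb R^2$, we write $H^c$ for its complement and
$w(H)=\sum_{i:\,p_i\in H}w_i$ for its weight.

\section{The Mechanism and Its Upper Bounds}

\subsection{CMP in the Weighted Case}

We state CMP with a \emph{mass} $v_i>0$ for each agent, fixed independently of the
reports, and we write $v(H)=\sum_{i:\,p_i\in H}v_i$. Theorem~\ref{thm:main} uses
$v_i=1$, and Theorem~\ref{thm:free} uses $v_i=w_i$.

\begin{algorithm}[ht]
\caption{Coordinate Median with Prediction (CMP)}\label{alg:cmp}
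\KwIn{Reports $p_1,\dots,p_n$; prediction $\hat o$; confidence $c\in[0,1)$}
\KwOut{Facility location $f$}
Put mass $v_i$ at each $p_i$ and mass $cV$ at $\hat o$, where $V=\sum_i v_i$\;
$x_f\gets$ the least $t$ such that $\{x\le t\}$ holds at least half of the total mass\;
$y_f\gets$ the least $t$ such that $\{y\le t\}$ holds at least half of the total mass\;
\Return{$f=(x_f,y_f)$}
\end{algorithm}

When all $v_i=1$ and $cn$ is an integer, this is exactly the mechanism of
\cite{ABGOT,SX}. Otherwise we leave $cn$ unrounded, for a reason given in
Section~\ref{sec:tradeoff}. We need two standard properties of medians.

\begin{lemma}\label{lem:cmp}
CMP is strategyproof. Every side $H$ of its output satisfies
\[
v(H)\le\frac{1+c}{1-c}\,v(H^c),
\qquad\text{and}\qquad
v(H)\le\frac{1-c}{1+c}\,v(H^c)\quad\text{if }\hat o\in H.
\]
\end{lemma}

\begin{proof}
Let $f$ be the output when agent $i$ is truthful. If $x_i>x_f$, a lie cannot
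decrease the mass of $\{x\le x_f\}$, so it cannot increase $x_f$. If $x_i<x_f$, a
lie cannot increase the mass of $\{x\le t\}$ for any $t\in[x_i,x_f)$, so it cannot
decrease $x_f$. Thus no lie reduces $|x_i-x_f|$, and likewise none reduces
$|y_i-y_f|$.

A side $H$ of $f$ holds at most half of the total mass $(1+c)V$. Hence
$v(H)\le(1+c)V/2$. If $\hat o\in H$, the prediction takes up mass $cV$, so
$v(H)\le(1-c)V/2$. Both claims follow from $v(H^c)=V-v(H)$.
\end{proof}

\subsection{Consistency Analysis}

The following lemma contains all of the geometry.

\begin{lemma}\label{lem:key}
Let $k>0$ and $f,z\in\mathbb R^2$. If $w(H)\le k\,w(H^c)$ for every side $H$ of $f$
that contains $z$, then
\[
C^u(f,P)\le\sqrt{1+k^2}\;C^u(z,P).
\]
\end{lemma}

\begin{proof}
The statement is invariant under translations and under reflecting or swapping
the axes. So let $f=(0,0)$ and $z=(a,b)$ with $a\ge b\ge0$. Put $r=\|z\|$ and
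\[
g(p)=\sqrt{1+k^2}\,\|p-z\|-\|p\|.
\]
We must show that $\sum_i w_i\,g(p_i)\ge0$.

\medskip\noindent\emph{One agent.}
If $s^2+t^2=r^2$ and $\langle p,z\rangle\le s\|p\|$, then
\begin{equation}\label{eq:cs}
g(p)\ge kt-s.
\end{equation}
Indeed, $\|p-z\|^2\ge\|p\|^2-2s\|p\|+r^2=(\|p\|-s)^2+t^2$, so Cauchy--Schwarz gives
$\sqrt{1+k^2}\,\|p-z\|\ge(\|p\|-s)+kt$.

\medskip\noindent\emph{Two charges.}
Let $\delta=0$ if $k\le1$ and $\delta=(a+b-r)/2$ if $k>1$. Put $A=a-\delta$ and
$B=b-\delta$. Since $a\le r\le a+b$, we have
\begin{equation}\label{eq:AB}
0\le\delta\le b,\qquad A+B\ge r,\qquad (k-1)\delta\ge0.
\end{equation}
Let $\varphi(u)=k$ for $u\le0$ and $\varphi(u)=-1$ for $u>0$. We claim that every
$p=(x,y)$ satisfies
\begin{equation}\label{eq:charge}
g(p)\ge A\varphi(x)+B\varphi(y).
\end{equation}
To see this, apply \eqref{eq:cs} with the following values of $(s,t)$.
\begin{center}
\begin{tabular}{llll}
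\toprule
Position of $p$ & $(s,t)$ & $kt-s$ & $A\varphi(x)+B\varphi(y)$\\
\midrule
$x>0,\ y>0$ & $(r,0)$ & $-r$ & $-(A+B)$\\
$x\le0,\ y>0$ & $(b,a)$ & $ka-b$ & $ka-b-(k-1)\delta$\\
$x>0,\ y\le0$ & $(a,b)$ & $kb-a$ & $kb-a-(k-1)\delta$\\
$x\le0,\ y\le0$, when $k>1$ & $(0,r)$ & $kr$ & $kr$\\
$x\le0,\ y\le0$, when $k\le1$ & $(-b,a)$ & $ka+b$ & $ka+kb$\\
\bottomrule
\end{tabular}
\end{center}
The hypothesis $ax+by\le s\|p\|$ is Cauchy--Schwarz in the first row. In the next
three rows it follows by dropping the nonpositive terms. In the last row,
$ax+by\le-b(|x|+|y|)\le-b\|p\|$. In every row the third column is at least the
fourth, by \eqref{eq:AB} or, in the last row, because $k\le1$. This proves
\eqref{eq:charge}.

\medskip\noindent\emph{Summation.}
By \eqref{eq:charge},
\[
\sum_i w_i\,g(p_i)\ \ge\ A\sum_i w_i\,\varphi(x_i)+B\sum_i w_i\,\varphi(y_i),
\]
and $A,B\ge0$ by \eqref{eq:AB}. If $A>0$, then $a>0$, so the side $H=\{x>0\}$
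contains $z$ and $\sum_i w_i\varphi(x_i)=k\,w(H^c)-w(H)\ge0$. Hence the first term
on the right is nonnegative. The same argument applies to the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: strategyproofness and consistency]
Run CMP with all $v_i=1$. It is deterministic, and it is strategyproof by
Lemma~\ref{lem:cmp}. Suppose that $\hat o=o$. By the same lemma, every side $H$ of
the output that contains $o$ satisfies
\begin{equation}\label{eq:weights}
w(H)\ \le\ W_{\max}\,v(H)\ \le\ W_{\max}\,\frac{1-c}{1+c}\,v(H^c)
\ \le\ \rho\,\frac{1-c}{1+c}\,w(H^c).
\end{equation}
Lemma~\ref{lem:key} with $z=o$ and $k=\rho\frac{1-c}{1+c}$ bounds the ratio by
$\sqrt{1+k^2}=\alpha$.
\end{proof}

\subsection{Robustness Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}: robustness]
For an arbitrary prediction, the first inequality of Lemma~\ref{lem:cmp} gives
\eqref{eq:weights} for every side $H$, with $\frac{1+c}{1-c}$ in place of
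$\frac{1-c}{1+c}$. Lemma~\ref{lem:key} with $z=o$ and $k=\rho\frac{1+c}{1-c}$
bounds the ratio by $\sqrt{1+k^2}=\beta$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Remarks on the Trade-off}\label{sec:tradeoff}

The factor $\rho$ enters only in \eqref{eq:weights}, where masses are converted
into weights. It disappears when the two coincide.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Run CMP with $v_i=w_i$. By Lemma~\ref{lem:cmp} it is strategyproof, and
Lemma~\ref{lem:key} applies to $z=o$ with $k=\frac{1-c}{1+c}$ when $\hat o=o$, and
with $k=\frac{1+c}{1-c}$ always. The resulting values of $\sqrt{1+k^2}$ are the
stated bounds.
\end{proof}

\paragraph{Tightness.}
The three-cluster instances of \cite{ABGOT,SX} show that the analysis of CMP with
unit masses loses nothing. Let $c$ be rational, and choose $n$ so that both
numbers $(1\pm c)n/4$ are integers. Read the upper signs below for consistency and
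the lower signs for robustness, and let $k=\rho\frac{1\mp c}{1\pm c}$. Place
$(1\mp c)n/2$ agents of weight $W_{\max}$ at $(0,1)$. Give the others weight
$W_{\min}$ and split them evenly between $(-1/k,0)$ and $(1/k,0)$.

If the second group has total weight $L$, then the first has total weight $kL$.
The point $(0,1)$ is optimal, because there the gradient of the second group's
total weighted distance has length $kL/\sqrt{1+k^2}\le kL$. Take $\hat o=(0,1)$
for consistency and $\hat o=(0,0)$ for robustness. Exactly half of the mass then
lies on the $x$-axis, and CMP returns $(0,0)$. The ratio is
\[
\frac{kL+L/k}{L\sqrt{1+1/k^2}}=\sqrt{1+k^2}.
\]

\paragraph{Rounding.}
The pseudocode in \cite{SX} adds $\lfloor cn\rfloor$ copies of the prediction. This
is Algorithm~\ref{alg:cmp} with unit masses and confidence
$c'=\lfloor cn\rfloor/n\le c$, so our proof covers it with $c'$ in place of $c$.
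Since $\beta$ increases with $c$, its robustness bound also holds with $c$ itself.
Its consistency bound need not. Take the three-agent example of \cite{SX}, with
weight $4$ at $(0,1)$ and weight $1$ at each of $(\pm1,0)$, and let $c=1/2$. With
one copy of the correct prediction $(0,1)$, the output is $(0,0)$ and the ratio is
$3/\sqrt2>5/3=\alpha$. Leaving the mass $cn$ unrounded gives
Theorem~\ref{thm:main} as stated, for all $c$ and $n$.

\end{document}
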